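\documentclass[11pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{s_{\min}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\exc}{\operatorname{exc}}

\title{Upper tails of eigenvalues in directed random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the directed Erd\H{o}s--R\'enyi graph with $(\log n)^{500}\le np\ll n$. Its adjacency matrix typically has one eigenvalue near $np$, and the others lie in a disc of radius about $\sqrt{np}$. We prove that a second eigenvalue reaches modulus $t$ with probability $p^{(1+o(1))t^2}$ whenever $(1+\eps)\sqrt{np}\le t\le(1-\eps)np$. We also find the large deviation rate, at speed $np\log(1/p)$, of an outlier near $z\sqrt{np}$ for every complex $z$ with $|z|>1$. It is given by a variational problem over finite digraphs. It equals $|z|^2$ on the real axis and $2|z|^2$ on the imaginary axis, and is at least $3|z|^2$ elsewhere. Finally, we determine the upper tail rate of the Perron eigenvalue when $np^2$ tends to $0$ or to $\infty$.
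\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{The upper tail problem for eigenvalues}

Work on upper tails in the Erd\H{o}s--R\'enyi graph $G(n,p)$ has centred on subgraph counts and on extreme eigenvalues. The two are linked, since the trace of a power of the adjacency matrix counts homomorphic copies of a cycle. For subgraph counts, see \cite{CV,ChD,BGLZ,HMS,BB}.

For eigenvalues, Cook and Dembo \cite{CD} and Bhattacharya and Ganguly \cite{BG} treated deviations of order $np$ when $p\gg n^{-1/2}$. Sparser graphs were treated in \cite{Bas,BBG}. Deviations of order $\sqrt{np}$, the scale of the bulk of the spectrum, need different methods. Augeri and Basak \cite{AB} showed that they have speed $np$ and are caused by vertices of large degree. All of these results on eigenvalues concern symmetric matrices.

\subsection{Directed graphs}

Our digraphs have no loops or parallel edges, but may contain $2$-cycles. In the random digraph $\G$ on $[n]$, each ordered pair of distinct vertices is an edge with probability $p$, independently. Let $A$ be its adjacency matrix. We list the eigenvalues so that $\lambda_1\ge|\lambda_2|\ge\dots\ge|\lambda_n|$, where $\lambda_1$ is the Perron eigenvalue.

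Park \cite{Park} studied upper tails of subgraph counts in $\G$. For a directed cycle of fixed length $k\ge3$, that is, for $\operatorname{tr}A^k$, the rate found there comes from planting a clique or a directed hub. Park also observed that the reduction to a mean-field variational problem fails for the $2$-cycle. We study the spectral side of this problem, in which cliques, hubs and $2$-cycles all reappear.

Typically $\lambda_1\approx np$ and $|\lambda_2|\approx\sqrt{np}$; see \cite{BBK,He,CZ} for various ranges of $p$. Much less is known about tails. Benaych-Georges, Bordenave and Knowles \cite{BBK} bound the probability that $A-\EE A$ has an eigenvalue beyond $(1+\eps)\sqrt{np}$, with an exponent of order at most $\sqrt{np}\log n$. Large deviations of the spectral radius have been obtained for dense matrices, by Xu and Zeng \cite{XZ} for Gaussian entries and by Y.~Han \cite{YH26} for sub-Gaussian ones. H.~Han \cite{HH} treated the largest singular value at bounded mean degree. To our knowledge, not even the speed of the upper tail of $|\lambda_2|/\sqrt{np}$ was known for $1\ll np\ll n$.

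One difficulty is that singular values give the wrong answer. A single vertex of large out-degree increases $\|A-\EE A\|$ by a constant factor, and this has probability $e^{-O(np)}$. We will see that moving an eigenvalue is far less likely.

\subsection{Main results}

Throughout the paper we assume that $p=p(n)$ satisfies
\begin{equation}\label{eq:range}
(\log n)^{500}\le np\ll n .
\end{equation}
We have not tried to optimize the exponent.

\begin{theorem}[Second eigenvalue]\label{thm:second}
Assume \eqref{eq:range} and fix $\eps>0$. If $(1+\eps)\sqrt{np}\le t\le(1-\eps)np$, then
\[
-\log\PP(|\lambda_2|\ge t)=(1+o(1))\,t^2\log(1/p).
\]
\end{theorem}

In particular, for fixed $x>1$ the event $|\lambda_2|\ge x\sqrt{np}$ has speed $np\log(1/p)$ and rate $x^2$. Our next result gives the cost of an outlier at a prescribed point of the plane.

\begin{definition}
A \emph{pattern} is a pair $(H,W)$, where $H$ is a finite digraph and $W$ is either empty, or a set of non-isolated vertices containing exactly one endpoint of every edge. Its \emph{cost} is $\kappa(H,W):=\e(H)-|W|$, where $\e(H)$ is the number of edges. For $z\in\CC\setminus\{0\}$, let
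\begin{align*}
I_0(z)&:=\inf\{s^2\kappa(H,W): (H,W)\text{ is a pattern},\ s>0,\ z/s\text{ is an eigenvalue of }H\},\\
I(z)&:=\lim_{\gamma\downarrow0}\ \inf_{|w-z|\le\gamma}I_0(w).
\end{align*}
\end{definition}

Thus $I$ is the lower semicontinuous envelope of $I_0$.

\begin{theorem}[Position of an outlier]\label{thm:position}
Assume \eqref{eq:range}. Fix $\eps>0$ and a Borel set $\Gamma\subseteq\{z\in\CC:|z|\ge1+\eps\}$. Let $\mathcal E_\Gamma$ be the event that $\lambda_k/\sqrt{np}\in\Gamma$ for some $k\ge2$. Then
\[
-\inf_{\Gamma^\circ}I\le\liminf_{n\to\infty}\frac{\log\PP(\mathcal E_\Gamma)}{np\log(1/p)}\le\limsup_{n\to\infty}\frac{\log\PP(\mathcal E_\Gamma)}{np\log(1/p)}\le-\inf_{\overline\Gamma}I .
\]
\end{theorem}

Unlike the circular law, the rate function is far from rotation invariant.

\begin{proposition}\label{prop:values}
For all $z\ne0$ we have $|z|^2\le I(z)\le\frac{4\pi^2}{9}|z|^2$. Moreover:
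\begin{enumerate}[(a)]
\item $I(z)=|z|^2$ if $z$ is real;
\item $I(z)=2|z|^2$ if $z$ is purely imaginary;
\item $I(z)\ge3|z|^2$ for all other $z$, with equality if $z^6$ is a positive real.
\end{enumerate}
\end{proposition}

The values in (a), (b) and (c) come from the directed cycles of lengths $2$, $4$ and $6$. Our method also applies to the Perron eigenvalue, where the hubs of \cite{Park} compete with cliques.

\begin{theorem}[Perron eigenvalue]\label{thm:perron}
Assume \eqref{eq:range} and fix $\delta>0$. Then
\[
\lim_{n\to\infty}\frac{-\log\PP(\lambda_1\ge(1+\delta)np)}{n^2p^2\log(1/p)}=
\begin{cases}
(1+\delta)^2&\text{if }np^2\to0,\\
\min\{(1+\delta)^2,\,2\delta(1+\delta)\}&\text{if }np^2\to\infty.
\end{cases}
\]
\end{theorem}

The lower bounds on the probabilities are proved by planting in Section~\ref{sec:lower}. The upper bounds occupy Section~\ref{sec:upper}, and Section~\ref{sec:rate} proves Proposition~\ref{prop:values} and gives examples.

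The main step is Proposition~\ref{prop:local}. For $t^2$ well below $n$, it shows that an outlier of size $t$ is an approximate eigenvalue of a principal submatrix with roughly $t^2$ rows. We first prove that $z-A$ cannot nearly annihilate a vector with uniformly small entries. It therefore has few small singular values. For any small set $S$, the eigenvector then lies close to a subspace of low dimension that is determined by the rows outside $S$. A net in this subspace controls the action of the rows in $S$ on the eigenvector. The argument needs no resolvent estimate at the large deviation scale.

Several ingredients have precedents. The split into light and heavy couples is due to Kahn and Szemer\'edi \cite{FKS}. Improved concentration for vectors with small entries is central to \cite{AB}. Deleting rows to decouple an eigenvector is in the spirit of Rudelson and Vershynin \cite{RV}. Our count of localized subgraphs is related to the counts of cores in \cite{HMS,BB}, where the entropy of vertices of low degree also matters.

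\section{Preliminaries}\label{sec:prelim}

Put $d:=np$ and $K:=\log(1/p)$. Let $J$ be the all-ones matrix, $\Pi:=J/n$, and $X:=A-\EE A$. We identify scalars with multiples of the identity, so that
\[
A+p=pJ+X .
\]
The parameter $t=t(n)$ always satisfies $\sqrt d\le t\le d$. By \eqref{eq:range},
\[
K\to\infty,\qquad t\ge(\log n)^{250}\ge K^{250},\qquad n/t^2\le1/p,\qquad pK^a\to0\ \text{ for every fixed }a.
\]
All statements are for large $n$. Positive constants $c,C$ may depend on the fixed parameters.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm, and $\smin$ for the least singular value. For $S\subseteq[n]$, let $P_S$ be the coordinate projection, $v_S:=P_Sv$ and $X_S:=P_SXP_S$. A subgraph $F$ of the complete digraph on $[n]$ is identified with its edge set. Its set of non-isolated vertices is $\mathsf V(F)$, and its $n\times n$ adjacency matrix is $A_F$. Note that $\|A_F\|^2\le\|A_F\|_\HS^2=\e(F)$. The degree of a vertex is the sum of its in-degree and out-degree.

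We often use continuity of eigenvalues: along a path of matrices with no eigenvalue on a given circle, the number of eigenvalues on each side of the circle is constant. The next bound is classical (see \cite{Gil}).

\begin{lemma}\label{lem:pseudo}
Fix $b,\gamma>0$. If $\|N\|_\HS^2-\sum_i|\lambda_i(N)|^2\le b^2t^2$ and $z$ is at distance at least $\gamma t$ from the spectrum of $N$, then $\smin(z-N)\ge c(b,\gamma)t$.
\end{lemma}

\begin{proof}
In Schur form $N=D+T$, with $D$ diagonal, $T$ strictly upper triangular and $\|T\|_\HS\le bt$. Then $z-N=(z-D)(1-Y)$, where $Y$ is strictly upper triangular and $\|Y\|_\HS\le b/\gamma$. Let $r_{i,k}$ be the squared norm of row $i$ of $Y^k$. By Cauchy--Schwarz, $r_{i,k}\le r_{i,1}\sum_{j>i}r_{j,k-1}$. Hence
\[
\|Y^k\|_\HS^2\le\sum_{i_1<\dots<i_k}r_{i_1,1}\cdots r_{i_k,1}\le(b/\gamma)^{2k}/k!,
\]
and the series $\sum_kY^k$ has bounded norm.
\end{proof}

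We need one fact about the typical behaviour of $X$. It is a form of Tao's outlier theorem \cite{Tao}; see \cite{YH24} for related extensions. We derive it from two published results.
\begin{itemize}
\item (Bai and Yin \cite{BY}.) If $\Xi$ is an $n\times n$ matrix of independent real standard Gaussians and $k$ is fixed, then $\|(\Xi/\sqrt n)^k\|\le k+1+o(1)$ with probability $1-o(1)$.
\item (Brailovskaya and van Handel \cite[Section~2.2.1]{BvH}.) Let $Z$ be an $m\times m$ self-adjoint matrix such that $Z-\EE Z$ is a sum of independent centred self-adjoint matrices of norm at most $1$. Put $\sigma^2=\|\EE(Z-\EE Z)^2\|$ and $\sigma_*^2=\sup_{\|x\|=\|y\|=1}\EE|\langle x,(Z-\EE Z)y\rangle|^2$. With probability at least $1-me^{-u}$, the spectra of $Z$ and of a Gaussian matrix with the same mean and covariance are at Hausdorff distance at most $C(\sigma_*u^{1/2}+\sigma^{2/3}u^{2/3}+u)$.
\end{itemize}

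\begin{lemma}\label{lem:typical}
Fix $\eps>0$ and $r\in\mathbb N$. Let $B$ be a deterministic real matrix of rank at most $r$, let $|U|\le r$, and let $\theta\in[0,1]$. Suppose $|z|\ge(1+\eps)\sqrt d$ and $\smin(z-B)\ge\eps|z|$. Then with probability $1-o(1)$, uniformly in these choices,
\[
\|X\|\le3\sqrt d\qquad\text{and}\qquad\smin(z-B-\theta X_{U^c})\ge c|z| .
\]
\end{lemma}

\begin{proof}
Apply the second result to the self-adjoint dilations of the two matrices, with $u=2\log n$, $\sigma\le\sqrt d$ and $\sigma_*\le2\sqrt p$. The error is $o(\sqrt d)$, so we may replace $X$ by its Gaussian counterpart. At a further cost of $o(\sqrt d)$ we fill in the diagonal. This gives a matrix $\Xi$ with independent $N(0,p(1-p))$ entries, and $\|\Xi\|\le(2+o(1))\sqrt d$ with probability $1-o(1)$.

Let $V$ be spanned by the coordinate vectors of $U$ and the ranges of $B$ and $B^{\mathsf T}$, so $\dim V\le3r$. An orthogonal change of basis that fixes the coordinate vectors of $U$ preserves the law of $\Xi_{U^c}$. We may thus assume that $V$ is a coordinate subspace. With respect to $V\oplus V^\perp$, write $B=B_0\oplus0$ and denote the blocks of $\Xi_{U^c}$ by $\Xi_{00},\Xi_{01},\Xi_{10},\Xi_{11}$. These blocks are independent.

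Choose $k$ with $2(k+2)\le(1+\eps)^k$. With probability $1-o(1)$ we have $\|(\Xi_{11}/z)^k\|\le1/2$, so $R:=(z-\theta\Xi_{11})^{-1}$ has norm at most $C/|z|$. Given such a $\Xi_{11}$,
\[
\EE\|\Xi_{01}R\,\Xi_{10}\|_\HS^2\le9r^2p^2n\|R\|^2=O(p),\qquad\EE\|\Xi_{00}\|_\HS^2=O(p).
\]
So with probability $1-o(1)$, the Schur complement $z-B_0-\theta\Xi_{00}-\theta^2\Xi_{01}R\,\Xi_{10}$ has least singular value at least $\eps|z|/2$. The block inversion formula and $\|\Xi\|\le3|z|$ finish the proof.
\end{proof}

\section{Proof of the lower bounds}\label{sec:lower}

We plant a blow-up of a pattern. If $W$ is non-empty, only its vertices are blown up. The freedom in placing their copies accounts for the term $-|W|$ in the cost.

\begin{proposition}\label{prop:plant}
Fix a pattern $(H,W)$ and $s,\eps>0$. If $W\ne\emptyset$, assume $t=\sqrt d$. There is an event $\mathcal A$ with
\[
\PP(\mathcal A)\ge\exp\bigl(-(s^2\kappa(H,W)+o(1))Kt^2\bigr)
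\]
and the following property. Let $\mathcal C$ be a fixed circle avoiding $0$ and the numbers $s\lambda_i(H)$. Suppose that $|z|\ge(1+\eps)\sqrt d$ and $|z-d|\ge\eps t$ on $t\mathcal C$. Let $\mathcal O$ be the component of $\CC\setminus t\mathcal C$ not containing $0$. Given $\mathcal A$, with probability $1-o(1)$, the number of eigenvalues of $A$ in $\mathcal O$ equals the number of terms of the list $d,\,st\lambda_1(H),\,st\lambda_2(H),\dots$ in $\mathcal O$.
\end{proposition}

\begin{proof}
Suppose first that $W=\emptyset$. Replace each vertex of $H$ by $\lfloor st\rfloor$ copies, to get a digraph $F$ on a fixed set $S$ of $O(t)$ vertices. Let $\mathcal A$ be the event $\G[S]=F$. It has probability at least $p^{s^2t^2\e(H)}(1-p)^{|S|^2}$. Given $\mathcal A$, the adjacency matrix is distributed as $A_F+A-P_SAP_S$ with $A$ unconditioned. Here $\EE\|P_SAP_S\|_\HS^2\le p|S|^2=o(t^2)$.

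Now let $W\ne\emptyset$ and $r=\lfloor s^2t^2\rfloor$. Identify the vertices of $H$ outside $W$ with a fixed set $U\subseteq[n]$. For each set of $r|W|$ vertices outside $U$, fix one way to use them as $r$ copies of each vertex of $W$. This defines a digraph $F$. Consider the event that the edges of $\G$ meeting $U$ are exactly those of $F$. These events are disjoint, because $W$ has no isolated vertex. Their union $\mathcal A$ has probability at least
\[
\binom{n-|U|}{r|W|}p^{r\e(H)}(1-p)^{2|U|n}\ge\exp\bigl(-r\kappa(H,W)K-O(d)\bigr).
\]
Given one of these events, the adjacency matrix is distributed as $A_F+P_{U^c}AP_{U^c}$. Also $\|pJ-pJ_{U^c}\|=O(p\sqrt n)=o(t)$.

In both cases, taking $U=\emptyset$ in the first, the conditioned matrix has the form $A_F+pJ+X_{U^c}+E$, where $\|E\|=o(t)$ with probability $1-o(1)$. The matrix $A_F$ is orthogonally similar to the direct sum of a zero matrix and $(s+o(1))t$ times the adjacency matrix of $H$. Hence $\smin(z-A_F)\ge ct$ on $t\mathcal C$.

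Since $F$ has $o(n)$ vertices, $N:=(1-\Pi)A_F(1-\Pi)$ satisfies $\|N-A_F\|=o(t)$. The matrix $B:=pJ+N$ is the orthogonal direct sum of $d$, acting on constant vectors, and a restriction of $N$. So $B$ has bounded rank, has the stated number of eigenvalues in $\mathcal O$, and satisfies $\smin(z-B)\ge ct$ on $t\mathcal C$.

Apply Lemma~\ref{lem:typical} on a sufficiently fine net of bounded size. With probability $1-o(1)$ we get $\smin(z-B-\theta X_{U^c})\ge ct$ for all $z\in t\mathcal C$ and $\theta\in[0,1]$. By continuity, the count does not change when we add $X_{U^c}$ and then a matrix of norm $o(t)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:second}]
Let $H$ be the complete digraph on $k\ge3$ vertices, $W=\emptyset$, and $s=(1+\gamma)/(k-1)$ with $0<\gamma<1$. Take $\mathcal C$ to be the unit circle. Both $d$ and $(1+\gamma)t$ lie outside $t\mathcal C$, so Proposition~\ref{prop:plant} produces two eigenvalues there. The cost $s^2\kappa=(1+\gamma)^2k/(k-1)$ is arbitrarily close to $1$.
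\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:position}]
Let $z\in\Gamma^\circ$ and $\gamma>0$. Choose $w\in\Gamma^\circ$, a pattern $(H,W)$ and $s>0$ such that $w/s$ is an eigenvalue of $H$ and $s^2\kappa(H,W)\le I(z)+\gamma$. Apply Proposition~\ref{prop:plant} with $t=\sqrt d$. A small circle about $w$ gives an eigenvalue in $\sqrt d\,\Gamma$. A large circle about $0$ gives another eigenvalue of greater modulus, since $d/t\to\infty$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:perron}]
Put $\ell=(1+\delta)d$. A complete digraph on $\lceil\ell\rceil+1$ vertices forces $\lambda_1\ge\ell$, and has $(1+o(1))\ell^2$ edges.

Suppose $np^2\to\infty$. Fix $x>\delta(1+\delta)$ and a set $U$ of $\lceil xnp^2\rceil$ vertices. Plant all $(2x+o(1))d^2$ edges between $U$ and $U^c$. Independently, with probability $1-o(1)$, each vertex of $U^c$ has at least $(1-o(1))d$ out-neighbours in $U^c$. Let $f$ equal $1$ on $U^c$ and $|U^c|/\ell$ on $U$. Since $d+xd^2/\ell>\ell$, we have $Af\ge\ell f$ entrywise, and so $\lambda_1\ge\ell$.
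\end{proof}

\section{Proof of the upper bounds}\label{sec:upper}

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $\exp(-\omega Kt^2)$ for some $\omega\to\infty$. Such failures are negligible for us.

The norm $\|X\|$ is a convex $1$-Lipschitz function of the entries of $A$, and its median is at most $3\sqrt d$. By Talagrand's inequality \cite{Tal}, it exceeds the median by $u$ with probability at most $4e^{-cu^2}$. Thus w.o.p.
\begin{equation}\label{eq:norm}
\|X\|\le Kt,\quad\text{and hence all in-degrees and out-degrees are at most }2K^2t^2 .
\end{equation}
We use \eqref{eq:norm} freely.

\subsection{Counting localized subgraphs}

\begin{definition}
A digraph $F$ on $[n]$ is \emph{localized} if there is a non-negative vector $u$ with $\|u\|\le1$ such that $u_iu_j\ge1/(K^{220}t)$ for every edge $(i,j)$ of $F$. The \emph{excess} of $F$ is $\exc(F):=\e(F)-\alpha(F)$, where $\alpha(F)$ is the largest size of an independent subset of $\mathsf V(F)$.
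\end{definition}

\begin{lemma}\label{lem:count}
For any $m=m(n)\ge0$, the probability that $\G$ has a localized subgraph $F$ with $\exc(F)\ge m$ is at most $\exp(-(1-o(1))Km+O(t^2))$. If $n\le K^{100}t^2$, the same holds with $\e(F)$ in place of $\exc(F)$.
\end{lemma}

\begin{proof}
Let $u$ witness that $F$ is localized. Put $U_k=\{i:u_i\ge2^{-k}\}$ for $0\le k\le k_0:=\lceil\log_2(t/K)\rceil$, so that $|U_k|\le4^k$. There are at most $\exp(\ell\log(e+en/\ell))$ subsets of $[n]$ of size at most $\ell$. Hence the logarithm of the number of possible sequences $(U_k)$ is at most
\[
\sum_{k\le k_0}4^k\log(e+en/4^k)=O\bigl(t^2K^{-2}\log(K^2/p)\bigr)=O(t^2/K).
\]
It therefore suffices to consider one sequence.

Let $U=U_{k_0}$ and $T=U_{\lceil221\log_2K\rceil}$. Then $T\subseteq U$ and $|T|\le4K^{442}$. Outside $U$ we have $u_j<K/t$. So an edge of $F$ with one endpoint outside $U$ has its other endpoint in $T$. The sequence determines a vector $\bar u$ on $U$ with $u_i\le\bar u_i\le2u_i$. Every edge of $F$ inside $U$ belongs to
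\[
Q:=\{(i,j)\in U^2:\bar u_i\bar u_j\ge1/(K^{220}t)\},\qquad|Q|\le16K^{440}t^2 .
\]
Let $Y$ count the edges of $\G$ in $Q$. For $j\notin U$, let $Y_j$ count the edges of $\G$ between $j$ and $T$, in either direction. These variables are independent. Since $\mathsf V(F)\setminus U$ is an independent set in $F$,
\[
\exc(F)\le Y+\sum_{j\notin U}(Y_j-1)_+,\qquad\e(F)\le Y+\sum_{j\notin U}Y_j .
\]

Put $y=1/(pK^{1000})$ and $q=8K^{442}p$. Then $\log y=(1-o(1))K$, $qy=o(1)$ and $\PP(Y_j\ge k)\le q^k$. Thus
\[
\EE y^Y\le e^{py|Q|}\le e^{t^2},\qquad\EE y^{(Y_j-1)_+}\le1+2q^2y,\qquad\EE y^{Y_j}\le1+2qy .
\]
We always have $nq^2y\le np\le t^2$, and $nqy\le t^2$ if $n\le K^{100}t^2$. Markov's inequality gives both claims.
\end{proof}

In particular, w.o.p.
\begin{equation}\label{eq:crude}
\text{every localized subgraph of $\G$ has excess at most }Kt^2 .
\end{equation}

\subsection{Contributions from light couples}

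For $\tau>0$, let $g$ be the nearest-point projection of $\CC$ onto the disc $\{|\zeta|\le\tau\}$, and let $h(\zeta)=\zeta-g(\zeta)$. For $x,y$ in the unit ball of $\CC^n$, define
\[
\Lambda_\tau(x,y):=\sum_{i,j}X_{ij}\,g(\bar x_iy_j).
\]
Call $(i,j)$ \emph{heavy} if $|x_iy_j|>\tau$. We have $|h(\zeta)|\le|\zeta|\mathbf 1\{|\zeta|>\tau\}\le|\zeta|^2/\tau$. So for any $F\subseteq\G$,
\begin{equation}\label{eq:split}
|\langle x,(X-A_F)y\rangle|\le|\Lambda_\tau(x,y)|+\tau\e(F)+\frac p\tau+\sum_{\text{heavy }(i,j)\in\G\setminus F}|x_iy_j| .
\end{equation}
There are at most $\tau^{-2}$ heavy couples, and $h$ is $2$-Lipschitz. Writing $\Lambda_\tau(x,y)=\langle x,Xy\rangle-\sum X_{ij}h(\bar x_iy_j)$ and using Cauchy--Schwarz, we get
\begin{equation}\label{eq:lip}
|\Lambda_\tau(x,y)-\Lambda_\tau(x',y')|\le(\|X\|+3/\tau)(\|x-x'\|+\|y-y'\|).
\end{equation}

\begin{lemma}\label{lem:light}
Fix $a,b\ge2$, and put $m=K^at^2$ and $\tau=1/(K^{a+b+2}t)$. To each $S\subseteq[n]$ with $|S|\le m$, attach a list of $n^{O(1)}$ subspaces of $\CC^n$, each determined by the rows of $A$ outside $S$. Then w.o.p.\ the following holds for all such $S$ and all attached subspaces $E$ with $\dim E\le2m$. If $x$ is supported on $S$, $y\in E$, and $\|x\|,\|y\|\le1$, then $|\Lambda_\tau(x,y)|\le t/K^b$.
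\end{lemma}

\begin{proof}
Fix $S$ and condition on the rows outside $S$. For fixed $x$ and $y$, the sum $\Lambda_\tau(x,y)$ involves only rows in $S$. Its terms are independent, centred and bounded by $\tau$, with total variance at most $p$. By Bernstein's inequality,
\[
\PP\Bigl(|\Lambda_\tau(x,y)|>\frac t{2K^b}\Bigr)\le4\exp\Bigl(-c\min\Bigl\{\frac{t^2}{pK^{2b}},\frac t{\tau K^b}\Bigr\}\Bigr)=4e^{-cK^2m}.
\]
By \eqref{eq:norm} and \eqref{eq:lip}, it suffices to take $x$ and $y$ from nets of mesh $K^{-a-2b-3}$. These have $e^{O(m\log K)}$ points. There are $e^{O(mK)}$ choices of $S$ and of a position in its list, so a union bound applies.
\end{proof}

\begin{lemma}\label{lem:submatrix}
W.o.p., for every $S$ with $|S|\le K^{100}t^2$ there is a localized $F\subseteq\G[S]$ with $\|X_S-A_F\|\le t/K^4$.
\end{lemma}

\begin{proof}
We assume \eqref{eq:crude} and the conclusion of Lemma~\ref{lem:light} with $a=100$, $b=5$ and $E=\CC^S$. Thus $\tau=1/(K^{107}t)$. We build $F$ in rounds, starting from the empty digraph.

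Suppose that $\e(F)\le2K^{100}t^2$ and $\|X_S-A_F\|>t/K^4$. Take unit vectors $x,y$ supported on $S$ that attain this norm. By \eqref{eq:split}, the heavy edges of $\G\setminus F$ have $\sum|x_iy_j|\ge t/(2K^4)$. By Cauchy--Schwarz there are at least $t^2/(4K^8)$ of them. Add them to $F$.

Let $r=\lfloor K^{109}\rfloor$, and let $x^{(l)},y^{(l)}$ be the vectors used in round $l$. During the first $r$ rounds, the vector given by
\[
u_i^2=\frac1{2r}\sum_l\bigl(|x_i^{(l)}|^2+|y_i^{(l)}|^2\bigr)
\]
has $\|u\|\le1$ and $u_iu_j\ge\tau/(2r)$ on $F$. So $F$ stays localized, and $\e(F)\le\exc(F)+|S|\le2K^{100}t^2$. Completing $r$ rounds would violate this bound. Hence the process stops earlier, with $\|X_S-A_F\|\le t/K^4$.
\end{proof}

\subsection{Localization of eigenvectors}

If $n\le K^{100}t^2$, then Lemma~\ref{lem:submatrix} describes the whole matrix $X$. In this subsection we assume instead that
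\begin{equation}\label{eq:regime}
n\ge K^{100}t^2 .
\end{equation}
Fix $\eps\in(0,1)$ and $R>1$. Let $\Omega$ be the set of $(z,\theta)\in\CC\times[0,1]$ with
\[
t\le|z|\le Rt,\qquad|z|\ge(1+\eps)\sqrt d,\qquad|z-d|\ge\eps t,
\]
and put $M=M(z,\theta):=z-pJ-\theta X$. Fix a grid of $n^{O(1)}$ points of $\Omega$, so fine that every such $M$ is within $1/n$ in norm of the matrix at some grid point.

\begin{lemma}\label{lem:flat}
There is $c_0>0$ such that w.o.p.\ the following holds for all $(z,\theta)\in\Omega$. If $\|w\|_\infty\le\|w\|/(Kt)$, then $\|Mw\|\ge c_0t\|w\|$.
\end{lemma}

\begin{proof}
It suffices to treat one grid point and unit vectors $w$. If $\|pJw\|>3Kt$, the claim follows from \eqref{eq:norm}. Let $\mathcal W$ be the deterministic set of unit vectors with $\|w\|_\infty\le1/(Kt)$ and $\|pJw\|\le3Kt$. Put $Z=\min_{w\in\mathcal W}\|Mw\|^2$. Lemma~\ref{lem:typical} with $B=pJ$ gives $\EE Z\ge ct^2$.

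Let $Z^{(i)}$ and $M^{(i)}$ be obtained by resampling row $i$ of $A$, and let $\EE'$ denote expectation over the new row. If $w$ attains $Z$, then $Z^{(i)}-Z\le|(M^{(i)}w)_i|^2$. The entries of $pJw$ have modulus at most $3Kt/\sqrt n$, and $\sum_i|w_i|^4\le(Kt)^{-2}$. Computing fourth moments,
\[
\sum_i\EE'(Z^{(i)}-Z)_+^2\le C\Bigl(\frac{t^4}{K^2t^2}+\frac{K^4t^4}n+np^2+\frac{np}{K^2t^2}\Bigr)\le\frac{Ct^2}{K^2}.
\]
By Boucheron, Lugosi and Massart \cite[Corollary~3]{BLM}, an almost sure bound $\nu$ on this sum implies $\PP(Z<\EE Z-u)\le e^{-u^2/(4\nu)}$. Hence $\PP(Z<\EE Z/2)\le e^{-cK^2t^2}$.
\end{proof}

We can now bound the light couples against an eigenvector, although that vector depends on all of $A$.

\begin{lemma}\label{lem:eigenlight}
Let $a,b,m,\tau$ be as in Lemma~\ref{lem:light}. W.o.p.\ the following holds. Suppose that $(z,\theta)\in\Omega$, that $v$ is a unit vector with $Mv=0$, and that $x$ is a unit vector supported on a set $S$ with $|S|\le m$. Then
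\[
|\Lambda_\tau(x,v)|\le2t/K^b\qquad\text{and}\qquad|\Lambda_\tau(x,v_{S^c})|\le2t/K^b .
\]
\end{lemma}

\begin{proof}
Every $k$-dimensional subspace of $\CC^n$ contains a vector $w$ with $\|w\|_\infty\le1$ and $\|w\|^2\ge k$. Indeed, take an extreme point of its intersection with $\{\|w\|_\infty\le1\}$. If fewer than $k$ coordinates had modulus one, a non-zero vector of the subspace would vanish on all of them, contradicting extremality.

For each $S$ and each grid matrix $M'$, let $E$ be the span of the right singular vectors of $P_{S^c}M'$ with singular value less than $c_0t$, including the kernel. It is determined by the rows outside $S$. Attach $E$ and $P_{S^c}E$ to $S$, and assume the conclusions of Lemmas~\ref{lem:light} and~\ref{lem:flat}.

Every non-zero $w\in E\cap\ker(P_SM')$ has $\|M'w\|<c_0t\|w\|$. By Lemma~\ref{lem:flat} and the first paragraph, this intersection has dimension less than $K^2t^2$. Therefore $\dim E\le K^2t^2+|S|\le2m$.

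Finally, choose $M'$ with $\|M-M'\|\le1/n$. Then $\|P_{S^c}M'v\|\le1/n$, so $v$ is within $1/(c_0tn)$ of its projection $y$ on $E$. Apply Lemma~\ref{lem:light} to $y$ and $y_{S^c}$, and use \eqref{eq:lip}.
\end{proof}

\begin{proposition}\label{prop:local}
Assume \eqref{eq:regime}. W.o.p., whenever $(z,\theta)\in\Omega$ and $M(z,\theta)$ is singular, there is a set $S$ with $|S|\le K^{14}t^2$ and $\smin(z-\theta X_S)\le Ct/K^3$.
\end{proposition}

\begin{proof}
We assume \eqref{eq:norm}, \eqref{eq:crude}, the conclusion of Lemma~\ref{lem:flat}, and that of Lemma~\ref{lem:eigenlight} for $(a,b)=(14,4)$ and $(29,33)$. Let $Mv=0$ with $\|v\|=1$. Put
\[
\eta=1/(K^7t),\qquad S=\{i:|v_i|>\eta\},
\]
so that $|S|\le K^{14}t^2$. The vector $pJv=zv-\theta Xv$ is constant and has norm at most $2Kt$. Hence, for every set $D$,
\begin{equation}\label{eq:mean}
\|P_D\,pJv\|\le2Kt\sqrt{|D|/n}.
\end{equation}

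\emph{Step 1: $\|v_S\|\ge c/K$.} We may assume $\|v_S\|\le1/2$. Let $w=v_{S^c}+\Pi v_S=v-(1-\Pi)v_S$. Then $\|w\|\ge1/2$ and $\|w\|_\infty\le\eta+n^{-1/2}\le1/(2Kt)$. By Lemma~\ref{lem:flat} and $J(1-\Pi)=0$,
\[
c_0t/2\le\|Mw\|=\|M(1-\Pi)v_S\|\le2Kt\|v_S\| .
\]

\emph{Step 2: $\|P_SXv_{S^c}\|\le Ct/K^4$.} Let $x$ be a unit vector supported on $S$. Define
\[
T_0=\{i:|x_i|>K^{-13}\},\qquad T_1=\{i:|v_i|>K^{-89}\}.
\]
Both are subsets of $S$, with $|T_0|\le K^{26}$ and $|T_1|\le K^{178}$. Let $D$ be the set of out-neighbours of $T_0$ outside $S$. By \eqref{eq:norm}, $|D|\le K^{29}t^2$. For $\tau=1/(K^{20}t)$, every heavy couple $(i,j)$ of $(x,v_{S^c})$ has $i\in T_0$. Lemma~\ref{lem:eigenlight} and \eqref{eq:split}, with $F=\emptyset$, give
\begin{equation}\label{eq:feedback}
|\langle x,Xv_{S^c}\rangle|\le\frac{3t}{K^4}+\sum_{i\in T_0}\sum_{j\in D}A_{ij}|v_j| .
\end{equation}
Let $D_1$ consist of the vertices of $D$ that send an edge to $T_1$, and let $D_0=D\setminus D_1$.

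We claim that $\|v_{D_0}\|\le K^{-32}$. Otherwise the unit vector $x'=v_{D_0}/\|v_{D_0}\|$ has entries of modulus at most $K^{25}/t$. For $\tau'=1/(K^{64}t)$, a heavy couple $(j,k)$ of $(x',v)$ then has $j\in D_0$ and $k\in T_1$, so it is not an edge. Lemma~\ref{lem:eigenlight} with $(a,b)=(29,33)$, together with \eqref{eq:split}, \eqref{eq:regime} and \eqref{eq:mean}, gives
\[
t\|v_{D_0}\|\le|\langle x',zv\rangle|\le|\langle x',pJv\rangle|+|\langle x',Xv\rangle|\le4t/K^{33},
\]
a contradiction. By Cauchy--Schwarz and \eqref{eq:norm}, the terms of \eqref{eq:feedback} with $j\in D_0$ therefore sum to at most $K^{26}\cdot2Kt\cdot K^{-32}\le t/K^4$.

Let $F'$ consist of all edges of $\G$ between $T:=T_0\cup T_1$ and $D_1$, in either direction. If $F'$ is non-empty, the vector equal to $(2|T|)^{-1/2}$ on $T$ and $(2|D|)^{-1/2}$ on $D$ shows that it is localized. Each vertex of $D_1$ has degree at least two in $F'$, so $\alpha(F')\le|T|+\e(F')/2$. By \eqref{eq:crude}, $\e(F')\le4Kt^2$. The terms of \eqref{eq:feedback} with $j\in D_1$ thus sum to at most $4Kt^2\eta\le t/K^4$. This completes Step~2.

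The rows in $S$ of the equation $Mv=0$ read
\[
(z-\theta X_S)v_S=P_S\,pJv+\theta P_SXv_{S^c}.
\]
By \eqref{eq:mean} and Step~2, the right side has norm at most $Ct/K^4$. Step~1 finishes the proof.
\end{proof}

\subsection{Reduction to patterns}

The next lemma separates a digraph into an unbalanced bipartite part and a part with few vertices. Degrees in it are always measured in $F$.

\begin{lemma}\label{lem:scales}
Fix $b>0$ and an integer $L\ge2$, and let $\omega=\omega(n)\to\infty$. Every digraph $F$ with $\e(F)\le bt^2$ has vertex-disjoint subgraphs $F_1,F_2$ such that:
\begin{enumerate}[(a)]
\item $\|A_F-A_{F_1}-A_{F_2}\|\le C(b)\,t/\sqrt L$;
\item every edge of $F_1$ has one endpoint of degree less than $t$ and one of degree greater than $t$;
\item every vertex of $F_2$ has degree at least $Lt/\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d_i$ be the degree of $i$. By Cauchy--Schwarz, $\sum_{(i,j)\in F}|x_iy_j|/\sqrt{d_id_j}\le\|x\|\|y\|$. So the edges with $d_id_j\le t^2/L$ form a matrix of norm at most $t/\sqrt L$. Since $\sum_{i,j}d_id_j\le4b^2t^4$, at most $4b^2t^2/L$ edges have $d_id_j\ge Lt^2$. Delete the edges of both kinds.

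Put $\ell_i=\log_L(d_i/t)$ and $\ell=\log_L\omega$. The remaining edges satisfy $|\ell_i+\ell_j|<1$. For some $k\in\{1,\dots,L\}$, the vertices with $\ell-k-1\le|\ell_i|<\ell-k$ meet at most $2bt^2/L$ edges. Delete these edges too.

Each surviving edge has $|\ell_i|\ge\ell-k$ at both ends, or $|\ell_i|<\ell-k-1$ at both ends. These two classes form $F_1$ and $F_2$, and (a) and (c) follow. Since $\ell-k\ge1$, the numbers $\ell_i$ and $\ell_j$ have opposite signs on an edge of $F_1$. This gives (b).
\end{proof}

\begin{proposition}\label{prop:structure}
Fix $\xi>0$ and $\gamma\in(0,1)$. Outside an event of probability at most $\exp(-(\xi-o(1))Kt^2)$, the following hold.
\begin{enumerate}[(a)]
\item Suppose $n\ge K^{100}t^2$. If $(z,\theta)\in\Omega$ and $z$ is an eigenvalue of $pJ+\theta X$, then $|z/t-\theta w|\le\gamma$ for some $w\ne0$ with $I_0(w)\le\xi+\gamma$.
\item Suppose $n\le K^{100}t^2$. Then $\|X-A_F\|\le t/K^4$ for some $F$ with $\e(F)\le\xi t^2$.
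\end{enumerate}
\end{proposition}

\begin{proof}
Part (b) follows from Lemma~\ref{lem:count} and Lemma~\ref{lem:submatrix} with $S=[n]$. For (a), these two lemmas and Proposition~\ref{prop:local} give $F\subseteq\G$ with
\[
\exc(F)\le\xi t^2,\qquad\smin(z-\theta A_F)\le Ct/K^3 .
\]

We first remove pendant vertices. Take a largest independent subset of $\mathsf V(F)$, and delete from $F$ those of its vertices that have degree one. Call the resulting digraph $F^\circ$, and let $W$ be the rest of the independent set. Then $\e(F^\circ)-|W|=\exc(F)$. All degrees in $W$ are at least two, so $\e(F^\circ)\le2\xi t^2$.

Write $A_F=A_{F^\circ}+N_1+N_2$, where $N_1$ contains the edges entering deleted vertices and $N_2$ those leaving them. Each column of $N_1$ and each row of $N_2$ has at most one non-zero entry. So $\|N_1\|,\|N_2\|\le2Kt$ by \eqref{eq:norm}. No walk passes through a deleted vertex, whence
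\[
N_1^2=N_2^2=N_1N_2=N_1A_{F^\circ}=A_{F^\circ}N_2=0 .
\]
It follows that
\[
z-\theta A_F=(1-\theta N_1/z)(z-\theta A_{F^\circ})(1-\theta N_2/z).
\]
The outer factors have inverses $1+\theta N_i/z$, of norm $O(K)$. Therefore $\smin(z-\theta A_{F^\circ})\le Ct/K$.

Apply Lemma~\ref{lem:scales} to $F^\circ$, with $\omega=t$ and with $L$ large in terms of $\xi$ and $\gamma$. By Lemma~\ref{lem:pseudo}, applied to $\theta(A_{F_1}+A_{F_2})$, we have $|z-\theta\lambda|\le\gamma t$ for some eigenvalue $\lambda$ of $A_{F_1}+A_{F_2}$. Since $|z|\ge t$, it is non-zero, and so it is an eigenvalue of $F_1$ or $F_2$. We take $w=\lambda/t$. It remains to make both digraphs into patterns of cost at most $(\xi+\gamma)t^2$.

Give an edge of $F^\circ$ weight $1-1/\deg(j)$ if it has an endpoint $j\in W$, and weight $1$ otherwise. The total weight is $\exc(F)\le\xi t^2$. Edges of $F_2$ have weight at least $1-1/L$, so $\kappa(F_2,\emptyset)\le\xi t^2/(1-1/L)$. The edges of $F_1$ have total weight at least $\e(F_1)-|\mathsf V(F_1)|$. Let $W_1$ consist of the vertices of $F_1$ whose degree in $F^\circ$ is less than $t$. Then $(F_1,W_1)$ is a pattern, and $F_1$ has at most $4\xi t$ other vertices. Hence $\kappa(F_1,W_1)\le\xi t^2+4\xi t$.
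\end{proof}

\subsection{Proofs of the theorems}

We use the inequality $I_0(w)\ge|w|^2$, which is proved independently in Section~\ref{sec:rate}. By passing to subsequences, we may assume that the same case of Proposition~\ref{prop:structure} applies for all $n$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:second}]
Fix $\xi<1$. Since $A+p=pJ+X$, we may replace $t$ by $t-p$ and $\eps$ by $\eps/2$. It then suffices to show that, outside the exceptional event of Proposition~\ref{prop:structure}, the matrix $pJ+X$ has only one eigenvalue of modulus at least $t$.

In case (a), choose $\gamma$ with $\sqrt{\xi+\gamma}+\gamma<1$. Then no matrix $pJ+\theta X$ with $\theta\in[0,1]$ has an eigenvalue on the circle $|z|=t$. Since $pJ$ has exactly one eigenvalue outside this circle, so does $pJ+X$.

In case (b), let $N=pJ+A_F$. Its Perron eigenvalue is at least $d$, and $\|N\|_\HS^2\le d^2+(1+2p)\xi t^2$. By Schur's inequality $\sum_i|\lambda_i(N)|^2\le\|N\|_\HS^2$, every other eigenvalue has modulus at most $(\sqrt\xi+o(1))t$. Also $\|N\|_\HS^2-\sum_i|\lambda_i(N)|^2\le t^2$. Lemma~\ref{lem:pseudo} gives $\smin(z-N)\ge ct$ for $|z|=t$. As $\|pJ+X-N\|=o(t)$, the claim follows by continuity.
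\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:position}]
Take $t=\sqrt d$. Then $n/t^2=1/p$, so case (a) applies. Fix $0<\xi<\inf_{\overline\Gamma}I$ and $R_0>\max\{1,\sqrt\xi\}$. By Theorem~\ref{thm:second}, we may discard the event $|\lambda_2|\ge R_0t$.

For small $\gamma_0>0$, the closed set $\{0\}\cup\{I\le\xi+\gamma_0\}$ is disjoint from the compact set $\Gamma_0=\overline\Gamma\cap\{|z|\le R_0\}$. Choose $\gamma<\gamma_0$ smaller than half the distance between them. Apply Proposition~\ref{prop:structure}(a) with $\theta=1$, where $\Omega$ is defined using $\eps/2$ and $R=R_0+1$. Outside the exceptional event, $A$ has no eigenvalue in $t\Gamma_0$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:perron}]
Take $t=d$, and fix $\xi>0$ smaller than the claimed limit. We show that $\lambda_1<(1+\delta)d$ outside the exceptional event of Proposition~\ref{prop:structure}.

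In case (a), choose $\gamma$ with $\sqrt{\xi+\gamma}+\gamma<1+\delta$. No matrix $pJ+\theta X$ has an eigenvalue on the circle $|z|=(1+\delta)d$. So all eigenvalues of $pJ+X$, including $\lambda_1+p$, lie inside it.

In case (b), fix a large $L$. If $np^2\to0$, put $F_1=\emptyset$ and $F_2=F$, which has at most $2\xi d^2=o(n)$ vertices. Otherwise apply Lemma~\ref{lem:scales} to $F$ with $\omega=1/p$. In either case $F_2$ has at most $2\xi n/L$ vertices. The set $U$ of vertices of $F_1$ with degree greater than $d$ has size at most $2\xi d=o(n)$.

Let $f$ be a unit Perron eigenvector of $A$. Let $a_1$, $a_2$ and $a_0$ be its norms on $U$, on $\mathsf V(F_2)$ and on the remaining vertices. Then $n^{-1/2}\sum_if_i\le a_0+O(L^{-1/2})$. If $m_1$ edges of $F_1$ leave $U$ and $m_2$ enter it, then
\[
\langle f,A_{F_1}f\rangle\le(\sqrt{m_1}+\sqrt{m_2})\,a_0a_1\le\sqrt{2\xi}\,d\,a_0a_1 .
\]
Since $\lambda_1=\langle f,Af\rangle$, we obtain
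\[
\frac{\lambda_1}d\le a_0^2+\sqrt{2\xi}\,a_0a_1+\sqrt\xi\,a_2^2+O(L^{-1/2})\le\max\{\mu,\sqrt\xi\}+O(L^{-1/2}),
\]
where $\mu>1$ solves $2\mu(\mu-1)=\xi$. If $np^2\to0$, then $a_1=0$ and $\mu$ can be replaced by $1$. In both cases the maximum is less than $1+\delta$, and we take $L$ large.
\end{proof}

\section{Values of the rate function}\label{sec:rate}

\subsection{Bounds on $I$}

\begin{proof}[Proof of Proposition~\ref{prop:values}]
Let $k(z)$ equal $1$ on the real axis, $2$ on the imaginary axis and $3$ elsewhere. We claim that every non-zero eigenvalue $\lambda$ of a pattern satisfies
\begin{equation}\label{eq:pattern}
\kappa(H,W)\ge k(\lambda)|\lambda|^2 .
\end{equation}
Since $k$ is lower semicontinuous on $\CC\setminus\{0\}$, this gives $I_0(z)\ge I(z)\ge k(z)|z|^2$.

If $W=\emptyset$, then $\sum_i|\lambda_i(H)|^2\le\e(H)$ by Schur's inequality. A non-real eigenvalue is accompanied by its conjugate and by the Perron eigenvalue. This proves \eqref{eq:pattern} in this case.

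If $W\ne\emptyset$, let $x_w$ and $y_w$ be the indicator vectors of the in-neighbours and out-neighbours of $w\in W$. Let $a_w$ and $b_w$ be the numbers of these neighbours. As $H$ is bipartite, $\lambda^2$ is an eigenvalue of the non-negative matrix $N=\sum_{w\in W}x_wy_w^{\mathsf T}$. The sum of the moduli of the eigenvalues is at most the trace norm, so
\[
\sum_i|\lambda_i(N)|\le\sum_{w\in W}\sqrt{a_wb_w}\le\sum_{w\in W}(a_w+b_w-1)=\kappa(H,W).
\]
If $\lambda^2<0$, the left side also contains the Perron eigenvalue of $N$. If $\lambda^2$ is not real, it contains the conjugate of $\lambda^2$ as well. This proves \eqref{eq:pattern}.

For the upper bounds, let $H$ be the directed cycle of length $2k$, and let $W$ consist of every other vertex. The cost is $k$, and the eigenvalues are the $2k$-th roots of unity. The cases $k=1,2,3$ give the equalities in (a), (b) and (c).

Finally, consider the digraph on $\mathbb Z/3q\mathbb Z$ with an edge from $i$ to $j\ne i$ whenever $j-i\in\{a+1,\dots,a+q\}$. It has at most $3q^2$ edges. It has an eigenvalue within distance $1$ of $\sum_{l=a+1}^{a+q}e^{2\pi\mathrm il/(3q)}$, a number of modulus $(3\sqrt3/(2\pi)+o(1))q$. The choice of $a$ places its argument within $O(1/q)$ of any given angle. Taking $W=\emptyset$ and $q\to\infty$ gives $I(z)\le\frac{4\pi^2}9|z|^2$.
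\end{proof}

\subsection{Examples}

In both examples $x>1$ is fixed and \eqref{eq:range} holds.

\begin{example}[Stars of $2$-cycles]
The blow-up of the $2$-cycle pattern is a vertex lying on about $x^2np$ directed $2$-cycles. It has twice as many edges as a clique on $x\sqrt{np}$ vertices, but the choice of its leaves repays half of the cost. The two structures therefore attain the same rate $x^2$ in Theorem~\ref{thm:second}. The star creates outliers near both $x\sqrt{np}$ and $-x\sqrt{np}$. By Schur's inequality, a pattern with $W=\emptyset$ has to pay at least $2x^2$ for the negative one. So the $2$-cycle, the exceptional digraph of \cite{Park}, gives an optimal way to create a negative outlier.
\end{example}

\begin{example}[Non-real outliers]
Fix $\eps\in(0,1)$ and let $\Gamma=\{z:|z|\ge x,\ |\operatorname{Im}z|\ge\eps\}$. By Theorem~\ref{thm:position} and Proposition~\ref{prop:values},
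\[
\PP(\mathcal E_\Gamma)=p^{(2x^2+o(1))np}.
\]
Removing any neighbourhood of $\pm\mathrm ix$ from $\Gamma$ strictly increases the infimum of $I$. Hence, conditionally on $\mathcal E_\Gamma$, with probability tending to one all the points $\lambda_k/\sqrt{np}$ with $k\ge2$ that lie in $\Gamma$ are within $o(1)$ of $\pm\mathrm ix$. An outlier that is kept away from the real axis thus appears near the imaginary axis.
\end{example}

\end{document}
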